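# A Short Convergence Proof for a Lyapunov Iteration in Stochastic Control

Claude

*Autonomous unpublished manuscript*

Guo showed that the maximal Hermitian solution of a Riccati equation $\mathcal R(X)=0$ of stochastic control can be computed by solving a sequence of ordinary Lyapunov equations. His assumptions are that $\mathcal R(X)\ge 0$ is solvable and that the initial matrix $X_0$ is stabilizing, with $\mathcal R(X_0)\le 0$. We give a short, self-contained proof of the whole theorem. Each step of the iteration is analyzed in four lines of inequalities, based on the fact that $\mathcal R$ lies below its tangents. Stability passes from one iterate to the next without any eigenvector, null space or compactness argument. The same proof applies to Newton's method.

## 1. Introduction

Throughout, $\mathcal H$ is the real vector space of Hermitian matrices of order $n$. The inequality $X\ge Y$ (resp. $X>Y$) means that $X-Y$ is positive semidefinite (resp. definite). A linear operator $\mathcal T$ on $\mathcal H$ is *positive* if it preserves the order $\ge$. Its set of complex eigenvalues is written $\sigma(\mathcal T)$, and $\mathbb C_<$ and $\mathbb C_\le$ stand for the open and closed left half-planes. We call $\mathcal T$ *stable* if $\sigma(\mathcal T)\subset\mathbb C_<$ or, equivalently, if $e^{s\mathcal T}\to0$ as $s\to\infty$.

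The equation of interest, which goes back to Wonham [10], is

$$\mathcal R(X)=A^*X+XA+\Pi(X)+C-XDX=0. \tag{1.1}$$

Here $A\in\mathbb C^{n\times n}$, $C,D\in\mathcal H$, $D\ge0$, and $\Pi$ is a positive operator on $\mathcal H$. A solution in $\mathcal H$ is *maximal* if it dominates every solution in $\mathcal H$. The derivative of $\mathcal R$ at $X$ is

$$\mathcal R'_X=\mathcal L_X+\Pi,\qquad\text{where}\quad \mathcal L_X(H)=(A-DX)^*H+H(A-DX),$$

and $X$ is *stabilizing* if $\mathcal R'_X$ is stable.

Newton's method for (1.1) takes the form

$$\mathcal R'_{X_k}(X_k-X_{k+1})=\mathcal R(X_k),\qquad k=0,1,\ldots. \tag{1.2}$$

It was studied by Kleinman [7] for $\Pi=0$, by Wonham [10], and in greater generality by Damm and Hinrichsen [2]. The term $\Pi$ makes the linear equation (1.2) costly to solve. Guo [5] therefore proposed the iteration $\mathcal L_{X_k}(X_{k+1})=-\Pi(X_k)-X_kDX_k-C$, which is the same as

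$$\mathcal L_{X_k}(X_k-X_{k+1})=\mathcal R(X_k),\qquad k=0,1,\ldots. \tag{1.3}$$

Each step is now an ordinary Lyapunov equation (see [6] for a recent numerical treatment). His main result is the following.

**Theorem 1.1.** ([5, Theorem 2.8]) *Let $\hat X,X_0\in\mathcal H$ satisfy $\mathcal R(\hat X)\ge0$ and $\mathcal R(X_0)\le0$, and let $\mathcal R'_{X_0}$ be stable. Then* (1.3) *determines a unique sequence $\{X_k\}$ in $\mathcal H$, and the following hold.*

1. *$X_k\ge X_{k+1}$, $X_k\ge\hat X$ and $\mathcal R(X_k)\le0$ for all $k\ge0$.*
2. *$\sigma(\mathcal R'_{X_k})\subset\mathbb C_<$ for all $k\ge0$.*
3. *The sequence converges, and its limit $X_+$ is the maximal solution of* (1.1).
4. *$\sigma(\mathcal R'_{X_+})\subset\mathbb C_\le$.*

The difficulty lies in keeping the iterates stabilizing, since none of the assumed matrix inequalities is strict. For consecutive iterates $X$ and $Y$, the proof in [5] derives the estimate

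$$\mathcal R'_Y(Y-\hat X)\le-(X-Y)D(X-Y) \tag{1.4}$$

and a similar one for $\mathcal L_Y$. The right-hand side may be singular, so its null directions need a separate argument. For $\mathcal L_Y$ this is an eigenvector argument of Gohberg, Lancaster and Rodman [4]. For $\mathcal R'_Y$ it is a second eigenvector argument, resting on a Perron–Frobenius theorem for the adjoint operator. The proof also invokes the convergence theorem of [2] for Newton's method.

The simplest treatment of the stability step that we know of, and the work closest to ours, is that of Ackermann and Reis [1, Lemma 4.3 and Theorem 4.4]. It concerns Newton's method for a rational Riccati equation. They also establish an estimate of the type (1.4). They then show that a Lyapunov matrix $P$ for the previous step remains valid on the null space of the right-hand side. By compactness they conclude, in our notation, that $P+\tau(Y-\hat X)$ is a Lyapunov matrix for the new step when $\tau$ is large.

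Up to scaling, our Lyapunov matrix is that of [1]. What is different is the reason it works. We use neither (1.4) nor an analysis of its null directions. Instead we observe that, if $\mathcal R'_X(P)=-I$, the usual one-line proof of $\mathcal R(Y)\le0$ actually gives

$$\mathcal R(Y+tP)\le-tI,\qquad t\ge0.$$

Replacing $\mathcal R$ by its tangent at $Y$ changes the left-hand side by only $O(t^2)$, and the required strict inequality follows.

The use of tangent inequalities to obtain monotone iterates is classical (see [9]). Concavity is also the basis of the general theory of Damm and Hinrichsen [2, 3], where it is combined with the spectral theory of resolvent positive operators.

## 2. Convergence of the iteration (1.3)

Expanding the quadratic term in (1.1) gives, for all $X,H\in\mathcal H$,

$$\mathcal R(X+H)=\mathcal R(X)+\mathcal R'_X(H)-HDH\le\mathcal R(X)+\mathcal R'_X(H). \tag{2.1}$$

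If $\mathcal R(\hat X)\ge0$, the choice $H=\hat X-X$ shows that

$$\mathcal R'_X(X-\hat X)\le\mathcal R(X)\qquad\text{for every }X\in\mathcal H. \tag{2.2}$$

The only other tool is a standard form of Lyapunov's theorem (cf. Schneider [8] and [2]), which applies to both $\mathcal R'_X$ and $\mathcal L_X$. We include its proof.

**Lemma 2.1.** *Let $\mathcal T(H)=F^*H+HF+\Phi(H)$, where $F\in\mathbb C^{n\times n}$ and $\Phi$ is a positive operator on $\mathcal H$, possibly zero.*

1. *If $\mathcal T$ is stable, then $\mathcal T^{-1}$ exists and reverses the order.*
2. *If $\mathcal T(Q)<0$ for some $Q\ge0$, then $\mathcal T$ is stable.*

*Proof.* For $s\ge0$ the operator $e^{s\mathcal T}$ is positive. Indeed, by the Lie product formula $e^{\mathcal A+\mathcal B}=\lim_{m\to\infty}(e^{\mathcal A/m}e^{\mathcal B/m})^m$, it is a limit of products of the positive operators $H\mapsto e^{rF^*}He^{rF}$ and $e^{r\Phi}=\sum_j r^j\Phi^j/j!$, with $r\ge0$. If $\mathcal T$ is stable, then $-\mathcal T^{-1}=\int_0^\infty e^{s\mathcal T}\,ds$ is therefore positive, which is item 1.

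In item 2 we may assume $Q>0$, after adding a small multiple of $I$. Choose $c>0$ with $\mathcal T(Q)+cQ\le0$. The derivative of $e^{cs}e^{s\mathcal T}(Q)$ is $e^{cs}e^{s\mathcal T}(\mathcal T(Q)+cQ)\le0$, so $0\le e^{s\mathcal T}(Q)\le e^{-cs}Q$. Every $H\in\mathcal H$ lies between two real multiples of $Q$. Hence $e^{s\mathcal T}(H)\to0$. □

*Proof of Theorem 1.1.* Suppose that $X=X_k$ is stabilizing and $\mathcal R(X)\le0$, as is the case for $k=0$. Put $P=-(\mathcal R'_X)^{-1}(I)$. Lemma 2.1(1) gives $P\ge0$ and, in view of (2.2), also $X\ge\hat X$. Since

$$\mathcal L_X(P)=-I-\Pi(P)<0, \tag{2.3}$$

the operator $\mathcal L_X$ is stable by Lemma 2.1(2). Thus (1.3) determines $Y=X_{k+1}$ uniquely.

From $\Pi(X-\hat X)\ge0$, (2.2) and (1.3) we obtain

$$\mathcal L_X(X-\hat X)\le\mathcal R'_X(X-\hat X)\le\mathcal R(X)=\mathcal L_X(X-Y)\le0. \tag{2.4}$$

As $\mathcal L_X^{-1}$ reverses the order, $X-\hat X\ge X-Y\ge0$. That is, $\hat X\le Y\le X$.

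For $t\ge0$, inequality (2.1) with $H=Y-X+tP$, together with (1.3), gives

$$\mathcal R(Y+tP)\le\mathcal R(X)-\mathcal R'_X(X-Y)-tI=-\Pi(X-Y)-tI\le-tI. \tag{2.5}$$

At $t=0$ this says that $\mathcal R(Y)\le0$. For small $t>0$, we apply (2.2) and the equality in (2.1) at the point $Y$ to get

$$\mathcal R'_Y(Y-\hat X+tP)\le\mathcal R(Y)+\mathcal R'_Y(tP)=\mathcal R(Y+tP)+t^2PDP\le-tI+t^2PDP<0. \tag{2.6}$$

Since $Y-\hat X+tP\ge0$, Lemma 2.1(2) shows that $Y$ is stabilizing. Items 1 and 2 follow by induction.

The sequence $\{X_k\}$ decreases and is bounded below, so it has a limit $X_+\ge\hat X$. Letting $k\to\infty$ in (1.3) gives $\mathcal R(X_+)=0$. The sequence does not depend on $\hat X$, and any Hermitian solution of (1.1) can serve as $\hat X$. Hence $X_+$ is maximal, which is item 3. Item 4 follows from item 2 by the continuity of eigenvalues. □

In comparison with [5], the single line (2.3) takes the place of the eigenvector argument for $A-DX_k$. The single line (2.6) takes the place of the estimate (1.4) together with the Perron–Frobenius argument of [5] or the null space and compactness argument of [1]. The matrix $(X-Y)D(X-Y)$, on which those arguments depend, does not appear at all.

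## 3. Newton steps and other concave equations

The convergence theorem of [2] for Newton's method applied to (1.1) is an ingredient of the proof in [5]. Here it is a by-product, as is the observation in [5] that the two kinds of step may be mixed.

**Corollary 3.1.** *Let $\hat X,X_0\in\mathcal H$, with $\mathcal R(\hat X)\ge0$ and $X_0$ stabilizing. Compute $X_1$ by* (1.2)*, and each later iterate by either* (1.2) *or* (1.3)*. Then the sequence is well defined and the four conclusions of Theorem* 1.1 *hold, the first of them for $k\ge1$.*

*Proof.* Let $X$ be stabilizing, define $P$ as before, and let $Y$ be given by $\mathcal R'_X(X-Y)=\mathcal R(X)$. By (2.2) and Lemma 2.1(1) we have $Y\ge\hat X$, and also $Y\le X$ if $\mathcal R(X)\le0$. The first inequality in (2.5) now reads $\mathcal R(Y+tP)\le-tI$, with no condition on $\mathcal R(X)$. So $\mathcal R(Y)\le0$, and $Y$ is stabilizing by (2.6).

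From $X_1$ on, the induction therefore proceeds with either kind of step, and the sequence converges. The operators $\mathcal L_{X_k}$ and $\mathcal R'_{X_k}$ remain bounded and $X_k-X_{k+1}\to0$, so $\mathcal R(X_k)\to0$. Maximality and item 4 follow as before. □

**Remark 3.2.** The proof does not depend on $\mathcal R$ being quadratic, and it carries over to concave maps of the kind studied in [3], in the following finite-dimensional setting. Let $\mathcal D\subset\mathcal H$ be an open set such that $X\in\mathcal D$ and $Z\ge X$ imply $Z\in\mathcal D$. Let $\mathcal R:\mathcal D\to\mathcal H$ be continuously differentiable, with

$$\mathcal R(Z)\le\mathcal R(X)+\mathcal R'_X(Z-X),\qquad X,Z\in\mathcal D.$$

Suppose that $\mathcal R'_X=\mathcal L_X+\Pi_X$, where $\Pi_X$ is positive and $\mathcal L_X$ is an operator of the form in Lemma 2.1 that depends continuously on $X$. Then Theorem 1.1, with $\hat X,X_0\in\mathcal D$, holds for the equation $\mathcal R(X)=0$ in $\mathcal D$. Indeed, the matrices $Y+tP$ and $X_+$ dominate $\hat X$ and so lie in $\mathcal D$. The only changes in the proof are to write $\Pi_X$ for $\Pi$, and $o(t)$ for $t^2PDP$ in (2.6).

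## References

[1] Ackermann, J., Reis, T., Low-rank iterative computation of available storage for stochastic passive systems, Preprint, arXiv:2611.41276, 2026.

[2] Damm, T., Hinrichsen, D., Newton's method for a rational matrix equation occurring in stochastic control, *Linear Algebra Appl.* **332–334** (2001), 81–109.

[3] Damm, T., Hinrichsen, D., Newton's method for concave operators with resolvent positive derivatives in ordered Banach spaces, *Linear Algebra Appl.* **363** (2003), 43–64.

[4] Gohberg, I., Lancaster, P., Rodman, L., On Hermitian solutions of the symmetric algebraic Riccati equation, *SIAM J. Control Optim.* **24** (1986), 1323–1334.

[5] Guo, C.-H., Iterative solution of a matrix Riccati equation arising in stochastic control, in *Linear Operators and Matrices*, Oper. Theory Adv. Appl., Vol. 130, Birkhäuser, Basel, 2002, 209–221.

[6] Huang, T.-M., Kuo, Y.-C., Li, R.-C., Lin, W.-W., Numerical solutions for stochastic continuous-time algebraic Riccati equations, Preprint, arXiv:2401.11774, 2024.

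[7] Kleinman, D. L., On an iterative technique for Riccati equation computations, *IEEE Trans. Automat. Control* **13** (1968), 114–115.

[8] Schneider, H., Positive operators and an inertia theorem, *Numer. Math.* **7** (1965), 11–17.

[9] Vandergraft, J. S., Newton's method for convex operators in partially ordered spaces, *SIAM J. Numer. Anal.* **4** (1967), 406–432.

[10] Wonham, W. M., On a matrix Riccati equation of stochastic control, *SIAM J. Control* **6** (1968), 681–697.

*Mathematics Subject Classification.* Primary 15A24; Secondary 65F45, 93E20
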